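# Disjoint Bases in a Polymatroid Without Randomness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be a polymatroid on a set $N$ of $n$ elements, given by a value oracle. Călinescu, Chekuri and Vondrák bounded the number $m^*$ of disjoint bases of $f$ by a parameter $k^*$. They gave a randomized algorithm that finds $(1-o(1))k^*/\ln f(N)$ disjoint bases, and stated that it can be derandomized. We ask what deterministic algorithms can do when $f(N)$ is large.

For every constant $C$, a deterministic algorithm that always finds $\lfloor k^*/(C\ln f(N))\rfloor$ disjoint bases needs $2^{\Omega(n)}$ queries in the worst case. In particular, the stated derandomization is incorrect. On polymatroids with $\ln f(N)\le L$, where $n^{1/3}\le L\le n$, the best deterministic approximation ratio for $m^*$ with polynomially many queries is $\sqrt{nL}$, up to polylogarithmic factors. For $L=n^{1/3}$ this is the square of the randomized guarantee.

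Derandomization is possible in pseudo-polynomial time. For fixed $\epsilon>0$ and sufficiently large $f(N)$, we find $\lfloor(1-\epsilon)k^*/\ln f(N)\rfloor$ disjoint bases deterministically in time polynomial in $n$ and $f(N)$. The polynomial dependence on $f(N)$ is necessary.

## 1 Introduction

Throughout, $f:2^N\to\mathbb Z_{\ge0}$ is a polymatroid, meaning that it is monotone and submodular with $f(\emptyset)=0$. We put $n=|N|$ and assume $f(N)\ge2$. Following Călinescu, Chekuri and Vondrák [3], any set $S$ with $f(S)=f(N)$ is called a *base*, and $m^*=m^*(f)$ is the largest number of pairwise disjoint bases. With $f_A(S)=f(A\cup S)-f(A)$, let $k^*=k^*(f)$ be the largest integer $k$ for which

$$\sum_{i\in N}f_A(i)\ \ge\ k\,f_A(N)\qquad\text{for all }A\subseteq N .$$

Then $1\le m^*\le k^*\le n$. An algorithm learns about $f$ by querying its values, and must output disjoint bases.

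It is shown in [3] that cutting a random permutation of $N$ into blocks yields $(1-o(1))k^*/\ln f(N)$ disjoint bases. The same paper states that, for fixed $\epsilon$, a polynomial-size family of approximately min-wise independent permutations yields $(1-\epsilon)k^*/\ln f(N)$ bases deterministically. The problem has since been treated as one in which randomness is dispensable; see for example [1, Section 1.3].

There is a reason for doubt. The random choice succeeds because an expected error is smaller than $1/f(N)$, and $f(N)$ can be exponential in the input size. Can a deterministic algorithm reach that accuracy with few queries, and if not, how many bases does it lose? We show that it may fail to find even two.

**Theorem 1.1** *There is an absolute constant $c>0$ with the following property. Let $Q\ge n\ge 2$ be integers, let $1000\ln Q\le L\le n$, and put*

$$\kappa=\min\left\{\frac{L^2}{\ln Q\,\ln(L/\ln Q)},\ \sqrt{nL}\right\}.$$

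*For every deterministic algorithm there are polymatroids $f_0,f_1,f_2$ on $N$, with $\ln f_i(N)\le L$, that give the same answers to its first $Q$ queries and satisfy*

$$m^*(f_0)=1,\qquad k^*(f_1)\ge c\,\kappa,\qquad m^*(f_2)\ge c\,\kappa/\ln Q .$$

An algorithm that stops within $Q$ queries therefore returns at most one base of $f_1$ or $f_2$. In contrast, when $k^*\ge6\ln f(N)$, the analysis in [3] shows that both halves of a random permutation are bases with probability at least $1-2/f(N)$. Three queries check this.

Two algorithms complement the lower bound.

**Theorem 1.2** *(a) A deterministic polynomial time algorithm finds at least $k^*/\sqrt{8n\ln f(N)}$ disjoint bases.*

*(b) For every $\epsilon\in(0,1)$, a deterministic algorithm with running time $f(N)^{O(1/\epsilon)}\mathrm{poly}(n)$ finds at least $\lfloor(1-\epsilon)k^*/\ln f(N)\rfloor$ disjoint bases, provided that $f(N)\ge(12/\epsilon)^{6/\epsilon}$.*

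Together the theorems give the following two statements.

**Corollary 1.3** *Let $n^{1/3}\le L\le n$, and consider polymatroids with $n$ elements and $\ln f(N)\le L$. Deterministically, $m^*$ can be approximated within a factor $O(\sqrt{nL})$ in polynomial time. Every deterministic algorithm with polynomially many queries has approximation ratio $\Omega(\sqrt{nL}/\ln^3n)$.*

**Corollary 1.4** *For every $C\ge1$ there is $\delta>0$ with the following property. A deterministic algorithm that always finds $\lfloor k^*/(C\ln f(N))\rfloor$ disjoint bases makes, for every large $n$, more than $\max\{2^{\delta n},f(N)^\delta\}$ queries on some polymatroid $f$ with $n$ elements.*

Corollary 1.4 contradicts the deterministic part of [3, Theorem 1.1], whose algorithm makes polynomially many queries. Appendix A locates the error. The randomized algorithm and the existence bound of [3] are unaffected. Theorem 1.2(b) restores the deterministic claim when $f(N)$ is polynomially bounded, as it is in both applications in [3].

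We prove Theorem 1.1 in Section 2. The adversary maintains a list of sets, called *edges*, that every base must meet. A new edge needs $k$ elements in order to keep $k^*$ large. It must also meet all earlier large queries, so that their answers stay valid. We show that about $\exp(\sqrt k)$ such edges, up to logarithmic factors in the exponent, suffice to defeat every bipartition the algorithm could test.

The edges come from a scanning procedure in the style of the container method of Kleitman and Winston [7]. Branching on a frequent element is also the idea behind the duality test of Fredman and Khachiyan [6]. The bases of $f_2$ are hidden in a random partition, a standard device in oracle lower bounds [8].

Section 3 proves Theorem 1.2. Part (a) is the repeated greedy algorithm. Its analysis is routine (compare [9]); the new point is that it is nearly optimal in the range of Corollary 1.3. Part (b) adapts the non-oblivious local search of Buchbinder and Feldman [2], which builds on Filmus and Ward [5]. They use it to come within any fixed $\epsilon$ of the randomized ratio for monotone submodular maximization over a matroid. We run it with logarithmically many cells per base and analyze it against $k^*$. Section 4 derives the corollaries and the applications.

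The closest deterministic results are the following. Feige et al. [4] derandomize Domatic Partition by conditional expectations, which requires an explicit set system. Bérczi, Chandrasekaran, Chekuri, Liu and Ravi [1] find $\lfloor k^*/\max_i f(i)\rfloor$ bases by matroid union. We know of no earlier lower bound for this problem that separates deterministic from randomized algorithms.

## 2 Proof of Theorem 1.1

We first prove a version with free parameters.

**Proposition 2.1** *Let $k\ge1$, $g\ge8$ and $Q\ge n\ge2gk$ be integers. Put $t=\lceil2g\ln Q\rceil$ and $M=\binom{k+t}{t}$. For every deterministic algorithm there are polymatroids $f_0,f_1,f_2$ on $N$ that give the same answers to its first $Q$ queries and satisfy*

$$\ln f_i(N)\le \frac{32k}{g}+2\ln M+9\ln Q,$$

$$m^*(f_0)=1,\qquad k^*(f_1)\ge k-1,\qquad m^*(f_2)\ge\left\lfloor\frac{k}{16\ln Q}\right\rfloor .$$

**Approximate answers:** We work with the deficiency $f(N)-f(S)$ in place of $f$. Call $D:2^N\to\mathbb R$ *admissible* if it is non-negative, non-increasing and supermodular. Sums of admissible functions are admissible. So are products: for $i\notin S$,

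$$(DD')(S)-(DD')(S+i)=\big(D(S)-D(S+i)\big)D'(S)+D(S+i)\big(D'(S)-D'(S+i)\big),$$

and each factor on the right is non-negative and non-increasing in $S$.

We use two kinds of admissible functions. One is $S\mapsto\varphi(|S\cap P|)$, where $\varphi$ is non-negative, non-increasing and convex. The other is $u_{\mathcal E}(S)$, the number of members of a list $\mathcal E$ of sets that are disjoint from $S$.

The next lemma lets the adversary make small relative errors.

**Lemma 2.2** *Let $D$ be admissible with $D(N)=0$, and suppose that its nonzero values are at least $1$. Let $a:2^N\to\mathbb R$ satisfy*

$$|a(S)-D(S)|\le D(S)/(8n^2)\qquad\text{for all }S,\tag{1}$$

*and define*

$$d(S)=\left\lceil 64n^2(1-1/n)^{|S|}a(S)\right\rceil,\qquad f(S)=d(\emptyset)-d(S).\tag{2}$$

*Then $f$ is a polymatroid whose bases are exactly the zeros of $D$. If moreover $k\le n$ and*

$$\sum_{i\notin S}\big(D(S)-D(S+i)\big)\ge kD(S)\qquad\text{for all }S,\tag{3}$$

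*then $k^*(f)\ge k-1$.*

*Proof.* Put $\beta=1-1/n$, $\eta=1/(4n^2)$ and $\hat D(S)=64n^2\beta^{|S|}D(S)$. Since $\beta^n\ge1/4$, the nonzero values of $\hat D$ are at least $16n^2$. Hence $|d(S)-\hat D(S)|\le\eta\hat D(S)$ for all $S$. In particular, $d$ and $D$ have the same zeros.

For distinct $i,j\notin S$, supermodularity and monotonicity of $D$ give

$$D(S)-\beta D(S+i)-\beta D(S+j)+\beta^2D(S+i+j)\ \ge\ (1-\beta)\big(D(S)-\beta D(S+i+j)\big)\ \ge\ \frac{D(S)}{n^2}.$$

So the second difference of $\hat D$ at $S$ is at least $4\eta\hat D(S)$. Passing to $d$ changes each of its four terms by at most $\eta\hat D(S)$. Therefore $d$ is supermodular.

Since $(1+\eta)\beta\le1-\eta$, we also have

$$d(S)-d(S+i)\ \ge\ (1-\eta)\,64n^2\beta^{|S|}\big(D(S)-D(S+i)\big)\ \ge\ 0 .$$

Thus $f$ is a polymatroid with deficiency $d$. Under (3), summing over $i\notin S$ gives at least $k\frac{1-\eta}{1+\eta}d(S)\ge(k-1)d(S)$. ∎

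**Scanning a bipartition:** Put $s=\lceil n/g\rceil$. A set is *large* if it has at least $s$ elements, and *small* otherwise.

**Lemma 2.3** *For every family $\mathcal R$ of at most $Q$ large sets there are families $\mathcal H(\mathcal R)$ and $\mathcal C(\mathcal R)$, each with at most $M$ members, such that:*

1. *every member of $\mathcal H(\mathcal R)$ meets every member of $\mathcal R$;*
2. *every member of $\mathcal C(\mathcal R)$ has $k$ elements;*
3. *for every $A\subseteq N$, either $A$ contains a member of $\mathcal H(\mathcal R)$ or $N\setminus A$ contains a member of $\mathcal C(\mathcal R)$.*

*For the empty family we may take $\mathcal H=\{\emptyset\}$ and $\mathcal C=\emptyset$.*

*Proof.* Order $N$. Given $A$, we grow sets $H\subseteq A$ and $C\subseteq N\setminus A$, both initially empty. Let $\mathcal R'$ denote the members of $\mathcal R$ that are disjoint from the current $H$. We stop when $\mathcal R'$ is empty or $|C|=k$.

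Otherwise, call an element *frequent* if it lies in at least $|\mathcal R'|/(2g)$ members of $\mathcal R'$. Members of $\mathcal R'$ have size at least $n/g$. The infrequent elements contribute at most $n/(2g)$ to their average size. So there are at least $n/(2g)\ge k$ frequent elements, and one of them lies outside $C$. Take the first such element and ask whether it belongs to $A$. Add it to $H$ if it does, and to $C$ if it does not.

Each positive answer multiplies $|\mathcal R'|$ by at most $1-1/(2g)$. Hence there are at most $t$ positive answers, and there are at most $k$ negative ones. The run is determined by its sequence of answers, and the sequences of complete runs are prefix-free. Padding each to exactly $t$ positive and $k$ negative answers shows that there are at most $M$ runs.

Let $\mathcal H(\mathcal R)$ consist of the final sets $H$ of the runs that end with $\mathcal R'$ empty. Let $\mathcal C(\mathcal R)$ consist of the final sets $C$ of the other runs. ∎

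**The adversary:** Put

$$b=\lfloor n/(2k)\rfloor,\qquad \theta=1-1/b,\qquad W=16n^2QM^2\theta^{-2s},$$

and note that $b\ge8$. Define the admissible function

$$h(S)=W\,\theta^{|S|}\max\{s-|S|,0\}.$$

It vanishes on large sets and is at least $16n^2QM^2$ on small ones.

We may assume that no query is repeated. The adversary assigns a number $a(S)$ to $\emptyset$ and to each of the first $Q$ queries, and answers according to (2).

- If $S$ is small or empty, then $a(S)=h(S)$.
- Suppose that the query is the $j$-th large one, $R_j$, and write $\mathcal R_j=\{R_1,\dots,R_j\}$. The adversary first appends to its initially empty list $\mathcal E$ all the edges
$$H\cup C,\qquad H\in\mathcal H(\mathcal R_{j-1}),\quad C\in\mathcal C(\mathcal R_j).$$
It then sets $a(R_j)=u_{\mathcal E}(R_j)$.

If no large set is queried, we append the query $N$. So the number $J$ of large queries satisfies $1\le J\le Q$.

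From now on, $\mathcal E$ denotes the final list. It has at most $QM^2$ members, each with at least $k$ elements. Every edge added after step $j$ meets $R_j$, by Lemma 2.3(1). Consequently

$$a(R_j)=u_{\mathcal E}(R_j)\qquad\text{for all }j.\tag{4}$$

Let $\mathcal E_0$ be $\mathcal E$ together with $\mathcal H(\mathcal R_J)$. It has at most $2QM^2$ members, and they are all nonempty. The following lemma is the core of the argument.

**Lemma 2.4** *For every partition $N=A\cup B$, one of $A$ and $B$ contains a member of $\mathcal E_0$.*

*Proof.* If one side contains a member of $\mathcal H(\mathcal R_J)$, we are done. Otherwise let $j$ be the least index for which some side contains no member of $\mathcal H(\mathcal R_j)$. Then $j\ge1$, because $\mathcal H(\mathcal R_0)=\{\emptyset\}$. By symmetry, assume that this side is $A$.

By Lemma 2.3(3), $B$ contains some $C\in\mathcal C(\mathcal R_j)$. By the minimality of $j$, $B$ also contains some $H\in\mathcal H(\mathcal R_{j-1})$. The edge $H\cup C\subseteq B$ was added at step $j$. ∎

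We now construct admissible functions $D_0,D_1,D_2$. Each vanishes at $N$, has nonzero values at least $1$, and satisfies (1) on $\emptyset$ and on the queries. On all other sets we extend $a$ by $a(S)=D_i(S)$. Lemma 2.2 then gives a polymatroid $f_i$ that agrees with every answer of the adversary.

All three polymatroids have $f_i(N)=\lceil64n^2Ws\rceil\le1040\,n^5QM^2\theta^{-2s}$. Since $s\le2n/g$ and $b\ge n/(4k)$, we have $\theta^{-2s}\le e^{4s/b}\le e^{32k/g}$. As $Q\ge n\ge16$, this gives the bound on $\ln f_i(N)$ in the proposition.

**The polymatroid $f_0$:** Let $D_0=h+u_{\mathcal E_0}$. For a large query, $D_0(R_j)=a(R_j)$ by (4) and Lemma 2.3(1). For a small query, and for $\emptyset$,

$$0\le D_0(S)-a(S)\le2QM^2\le h(S)/(8n^2).\tag{5}$$

So (1) holds. If $f_0$ had two disjoint bases, we could enlarge them to a partition of $N$ into two bases. By Lemma 2.4 one side would contain a member of $\mathcal E_0$, and $D_0$ would be positive on the other side. Hence $m^*(f_0)=1$.

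**The polymatroid $f_1$:** Let $D_1=h+u_{\mathcal E}$. Condition (1) holds for the same reasons. We check (3) for each summand.

It holds for $u_{\mathcal E}$ because every edge has at least $k$ elements. For $h$, we need only consider small $S$. There are at least $n/2$ elements $i\notin S$, and each satisfies $h(S)-h(S+i)\ge h(S)/b$. Since $n/(2b)\ge k$, condition (3) follows. Thus $k^*(f_1)\ge k-1$.

**The polymatroid $f_2$:** Let $m=\lfloor k/(16\ln Q)\rfloor$. If $m=0$, take $f_2=f_1$. Otherwise put

$$\nu=n/m\ \ge\ 32b\ln Q\ \ge\ 256\ln Q,\qquad p=\lceil\nu/4\rceil .$$

Note that $p+b\le\nu/2$. We claim that there is a partition $N=P_1\cup\dots\cup P_m$ with three properties:

1. every part has at least $p+b$ elements;
2. every small query has at most $p$ elements in each part;
3. for every $j$, at most a $1/(16n^2)$ fraction of the edges disjoint from $R_j$ fail to meet all the parts.

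To see this, assign the elements to parts independently and uniformly at random. A part has expected size $\nu$. Its intersection with a small query has expected size at most $\nu/8$. By the Chernoff bounds, the first two properties fail with probability at most $m(Q+1)e^{-\nu/24}\le2Q^{-8}$.

A given edge misses some part with probability at most $me^{-k/m}\le Q^{-15}$. By Markov's inequality, the third property fails with probability at most $Q\cdot16n^2Q^{-15}\le16Q^{-12}$. The two failure probabilities sum to less than $1$, which proves the claim.

Let $\mathcal E'$ be the list of edges that meet all the parts. On the non-negative integers, define

$$\varphi(y)=\begin{cases}\theta^y,& y\le p,\\ \theta^p\max\{1-(y-p)/b,\,0\},& y\ge p.\end{cases}$$

The decrements $\varphi(y)-\varphi(y+1)$ equal $\theta^y/b$ for $y<p$. They equal $\theta^p/b$ for $p\le y<p+b$, and $0$ afterwards. So $\varphi$ is convex and non-increasing. Put

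$$h'(S)=W\max\{s-|S|,0\}\prod_{i=1}^m\varphi(|S\cap P_i|),\qquad D_2=h'+u_{\mathcal E'} .$$

Then $D_2$ is admissible. We have $\theta^p\le Q^{-8}\le1/b$, so $\varphi(y)\ge\theta^{2y}$ whenever $\varphi(y)>0$. The nonzero values of $h'$ are therefore at least $W\theta^{2s}\ge1$.

By the second property, $h'=h$ on $\emptyset$ and on the small queries. So (5) holds there with $D_2$ in place of $D_0$. On a large query, $h'$ vanishes. By (4) and the third property,

$$\Big(1-\frac1{16n^2}\Big)a(R_j)\le D_2(R_j)\le a(R_j).$$

Thus (1) holds in both cases.

Finally, $h'(P_i)=0$ by the first property, and $u_{\mathcal E'}(P_i)=0$ by the definition of $\mathcal E'$. So $P_1,\dots,P_m$ are disjoint bases of $f_2$. Proposition 2.1 is proved.

**Choosing the parameters:** In the setting of Theorem 1.1, let $x=L/\ln Q\ge1000$ and take

$$g=\left\lfloor\min\left\{\frac{x}{12\ln x},\ 8\sqrt{n/L}\right\}\right\rfloor,\qquad k=\left\lfloor\frac{gL}{128}\right\rfloor .$$

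Then $g\ge8$ and $2gk\le g^2L/64\le n$, so the proposition applies.

We have $32k/g\le L/4$ and $9\ln Q\le L/4$. The bound $\ln M\le t+t\ln(1+k/t)$ is increasing in both $t$ and $k$, and $t\le3gL/x$. Hence

$$\ln M\le\frac{3gL}{x}\ln\Big(e\Big(1+\frac{x}{384}\Big)\Big)\le\frac{3gL\ln x}{x}\le\frac L4 .$$

It follows that $\ln f_i(N)\le L$. Lastly, $gL\ge\kappa/24$ and $k-1\ge gL/256$, and $\lfloor k/(16\ln Q)\rfloor\ge gL/(8192\ln Q)$. These are the bounds claimed in Theorem 1.1. ∎

## 3 Proof of Theorem 1.2

Write $r=f(N)$ and $d(S)=r-f(S)$. By the definition of $k^*$,

$$\sum_{i\notin S}\big(d(S)-d(S+i)\big)\ge k^*d(S)\qquad\text{for all }S.\tag{6}$$

**Repeated greedy:** As long as the unused elements form a base, build a base from them by repeatedly adding the element that reduces $d$ the most.

Suppose that the earlier bases occupy at most $k^*/2$ elements. Each term in (6) is at most $d(S)$, so the unused elements contribute at least $k^*d(S)/2$. Each step therefore multiplies $d$ by at most $1-k^*/(2n)$. Since $d$ is integer-valued, a new base is completed within

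$$p=\lfloor2n\ln r/k^*\rfloor+1\le4n\ln r/k^*$$

steps. The algorithm thus finds at least $k^*/(2p)$ bases, and always at least one. Their number is at least

$$\max\left\{1,\ \frac{(k^*)^2}{8n\ln r}\right\}\ \ge\ \frac{k^*}{\sqrt{8n\ln r}} .$$

This proves (a).

**Local search:** Part (b) rests on the next lemma. Its potential is a variant of the one in [2].

**Lemma 3.1** *Given positive integers $q,k\le n$ and $\ell$, one can deterministically partition $N$ into $q$ parts in time $2^\ell\,\mathrm{poly}(n,\ell,\log r)$ with the following guarantee. If $k\le k^*$, then at most*

$$4qr\Big(1+\frac{k}{q\ell}\Big)^{-\ell}$$

*of the parts are not bases.*

*Proof.* Split each part into $\ell$ cells. A state is a map $\sigma:N\to[q]\times[\ell]$, and a move reassigns one element. For $v\in[q]$ and $I\subseteq[\ell]$, let $S_{v,I}=\sigma^{-1}(\{v\}\times I)$. Let $x_j$ be the average of $d(S_{v,I})$ over all $v$ and all $I$ of size $j$. Put $\mu=k/(q\ell)$ and

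$$z_j=(1+\mu)^jx_j/r,\qquad \Phi=\sum_{j=1}^{\ell}\Big(2-\frac j\ell\Big)\frac{z_j}{j}.$$

Note that $z_0=1$.

Start from any state. As long as $\Phi>0$ and some move multiplies $\Phi$ by at most $1-1/(2\ell n)$, make such a move. We always have $\Phi\le2\ell(1+n)^\ell$, and a nonzero value of $\Phi$ is at least $1/(\ell q2^\ell r)$. So the number of moves is polynomial in $n$, $\ell$ and $\log r$. One evaluation of $\Phi$ takes $q2^\ell$ queries. This gives the running time.

Now suppose that $k\le k^*$. For a function $F$ of the state, let $\mathcal LF$ be the sum, over $i\in N$, of the expected change in $F$ when $i$ is moved to a uniformly random cell. For $S=S_{v,I}$ with $|I|=j\ge1$,

$$\mathcal L\,d(S)=\Big(1-\frac j{q\ell}\Big)\sum_{i\in S}\big(d(S-i)-d(S)\big)-\frac j{q\ell}\sum_{i\notin S}\big(d(S)-d(S+i)\big).$$

By submodularity of $f$, the elements of the cell $(v,w)$ contribute at most $d(S_{v,I-w})-d(S)$ to the first sum. By (6), the subtracted term is at least $j\mu\,d(S)$. Averaging over $v$ and $I$ gives $\mathcal Lx_j\le j\big(x_{j-1}-(1+\mu)x_j\big)$. Equivalently,

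$$\mathcal Lz_j\le j(1+\mu)(z_{j-1}-z_j).$$

Summation by parts now yields

$$\mathcal L\Phi\le(1+\mu)\Big(2-z_\ell-\frac1\ell\sum_{j=1}^{\ell-1}z_j\Big).$$

If $z_\ell>4$, the right side is at most $-z_\ell/2-\frac1\ell\sum_{j=1}^{\ell-1}z_j\le-\Phi/(2\ell)$. Some move then multiplies $\Phi$ by at most $1-1/(2\ell n)$. Hence $z_\ell\le4$ when the algorithm stops.

The parts $S_{v,[\ell]}$ therefore have total deficiency $qx_\ell\le4qr(1+\mu)^{-\ell}$. A part that is not a base has deficiency at least $1$, and the lemma follows. ∎

To prove (b), put $\gamma=\epsilon/3$ and $\ell=\lceil\gamma^{-1}\ln r\rceil$. Run the lemma for all $q,k\le n$ and keep the best packing. This takes time $r^{O(1/\epsilon)}\mathrm{poly}(n)$.

Let $\lambda=(1+2\gamma)\ln r$, and consider the run with $k=k^*$ and $q=\lfloor k^*/\lambda\rfloor$. If $q=0$ there is nothing to prove. We have $\lambda/(2\ell)\le\gamma$. Using $\ln(1+y)\ge2y/(2+y)$ for $y\ge0$,

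$$\ell\ln\Big(1+\frac{k}{q\ell}\Big)\ \ge\ \ell\ln\Big(1+\frac\lambda\ell\Big)\ \ge\ \frac{\lambda}{1+\gamma}\ \ge\ \Big(1+\frac\gamma2\Big)\ln r .$$

So at most a $4r^{-\gamma/2}\le\gamma$ fraction of the parts are not bases. The number of bases is an integer greater than $(1-\gamma)k^*/\lambda-1$. Since $(1-\gamma)/(1+2\gamma)\ge1-\epsilon$, it is at least $\lfloor(1-\epsilon)k^*/\ln r\rfloor$. ∎

**Remark.** For any $r\ge2$, we may instead take $\ell=\lceil\log_2(8r)\rceil$ and $q=\lfloor k^*/\ell\rfloor$. Then at least half of the parts are bases. This gives $\Omega(k^*/\ln r)$ bases in time $r\cdot\mathrm{poly}(n,\log r)$.

## 4 Consequences and Applications

### 4.1 The Cost of Derandomization

*Proof of Corollary 1.3.* The upper bound follows from Theorem 1.2(a) and $m^*\le k^*$. For the lower bound, let $Q\ge n$ be a polynomial bound on the number of queries. Theorem 1.1 applies for large $n$. As $L\ge n^{1/3}$, we have $L^2\ge\sqrt{nL}$, and so $\kappa=\Omega(\sqrt{nL}/\ln^2n)$. The algorithm behaves identically on $f_0$ and $f_2$, while $m^*(f_0)=1$ and $m^*(f_2)=\Omega(\sqrt{nL}/\ln^3n)$. ∎

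If $n^{1/3}\ln^{4/3}n\le L\le n$ and $Q$ is polynomial, then $\kappa=\Omega(\sqrt{nL})$. In that range the greedy guarantee relative to $k^*$ is optimal up to a constant factor.

*Proof of Corollary 1.4.* Choose a constant $x\ge1000$ with $cx/\ln x\ge2C$, and let $\delta=x^{-3}$. For large $n$, put $Q=\lfloor e^{\delta n}\rfloor\ge n$ and $L=x\ln Q\le n/x^2$. Then $\kappa=xL/\ln x$, so

$$k^*(f_1)\ge2CL\ge2C\ln f_1(N).$$

The algorithm must therefore output two disjoint bases of $f_1$. If it stopped within $Q$ queries, it would output the same two sets on $f_0$, which is impossible. Finally, $Q\ge2^{\delta n}$ and $f_1(N)^\delta\le Q^{x\delta}\le Q$. ∎

### 4.2 Set Covers and Connected Spanning Hypergraphs

For a coverage function, $f(N)$ is the size of the universe and $k^*$ is the minimum number of sets covering a point [3, Section 3.1]. Theorem 1.2(b) thus packs set covers and dominating sets deterministically in polynomial time for each fixed $\epsilon$. Unlike the method of conditional expectations, it needs only the value oracle.

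For a connected hypergraph on $V$ with minimum cut $\lambda$, the polymatroid of [3, Section 3.2] has $f(N)=|V|-1$ and $k^*\ge\lfloor\lambda/2\rfloor$. For fixed $\epsilon$ and large $|V|$, we obtain in deterministic polynomial time at least

$$\left\lfloor\frac{(1-\epsilon)\lfloor\lambda/2\rfloor}{\ln|V|}\right\rfloor$$

edge-disjoint connected spanning subhypergraphs.

## 5 Conclusions

We have not determined the deterministic ratio when $L=\ln f(N)$ is much larger than $\ln n$ but much smaller than $n^{1/3}$. With polynomially many queries, Theorem 1.1 gives the lower bound $\Omega(L^2/\ln^3n)$ in this range, while greedy gives $O(\sqrt{nL})$. Can a deterministic polynomial time algorithm achieve any ratio that is polynomial in $\ln f(N)$ and $\ln n$?

A second question concerns Theorem 1.2(b). Corollary 1.4 shows that the exponent of $f(N)$ in its running time must be bounded away from zero. We do not know whether it must grow as $\epsilon\to0$.

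## A Why a fixed family of permutations fails

Inequality (3) of [3] uses the claim that, given the earlier elements of a block, the next one is nearly uniform among the rest. Approximate min-wise independence controls the first element of each fixed set. It gives no such control after conditioning. In fact, no polynomial-size family of permutations can work, even for small coverage functions.

Let $n$ be even, and let $\mathcal F$ be any family of permutations of $N$. Take as universe the pairs $(\pi,I)$, where $\pi\in\mathcal F$ and $I$ is an interval of $n/2$ consecutive positions. Let the element $i\in N$ cover $(\pi,I)$ unless $\pi$ places $i$ in $I$.

Every point is covered exactly $n/2$ times, so $k^*=n/2$. Also $f(N)\le n|\mathcal F|$. If $|\mathcal F|$ is polynomial in $n$, there are therefore $\Omega(n/\ln n)$ disjoint bases.

However, a block of at most $n/2$ consecutive elements of $\pi\in\mathcal F$ lies within some interval $I$, and it leaves $(\pi,I)$ uncovered. So cutting any permutation in $\mathcal F$ into consecutive blocks yields at most one base.
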